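# The Price of Non-Determinism for Real-Time Search with Lookahead One

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that searches an unknown non-deterministic domain cannot count on an action having the same outcome twice. We determine how much this can cost. The agent has lookahead one, and its prior knowledge is an arbitrary finite set Θ of hypotheses, each of which constrains the action outcomes state by state. We count action executions and do not restrict deliberation. Suppose that some randomized algorithm reaches a goal in at most $C$ expected action executions, from every start state of every *deterministic* domain that fits Θ. We introduce a deterministic algorithm, min-max elimination, that then needs only $O(C^{3/2}\log^6(nC)\,(1+\log|\Theta|))$ action executions in every *non-deterministic* domain that fits Θ, whatever nature does. Here $n$ is the number of states. We also show that this bound is tight up to factors polylogarithmic in $n$, even for randomized algorithms. In particular, the exponent 3/2 cannot be lowered.

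## 1 Introduction

Real-time search methods [Korf, 1990] alternate between local search and acting. [Koenig and Simmons, 1995] carried them over to non-deterministic domains by letting an opponent, nature, choose the outcome of each action. They argued that an agent which acts only has to deal with the contingencies that really arise. They also found that their min-max LRTA\* algorithm, when uninformed, has the same worst case on deterministic and on non-deterministic domains with $n$ states, namely $n^2-n$ action executions.

This result concerns one algorithm, and its bound counts the states of all contingencies. It therefore leaves the underlying question open. An agent may know enough about a huge domain to get through any *single* contingency quickly, that is, through any deterministic domain that results when nature fixes its choices beforehand. Can the agent then also reach a goal quickly when nature is free to change its mind?

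In this paper, we answer this question for agents with lookahead one whose prior knowledge is a finite set Θ of state-by-state hypotheses. This covers every finite family of candidate domains and every finite family of candidate heuristic functions. If $C$ expected action executions suffice from every start state in the deterministic case, then

$$C^{3/2}\,(1+\log|\Theta|)$$

action executions suffice in the non-deterministic case, up to a factor polylogarithmic in $nC$. There are families of domains for which every algorithm needs this many, again up to such a factor. Thus non-determinism has a price, but the number of states and the number of hypotheses enter it only through their logarithms.

The main step of the upper bound concerns nature rather than the agent. We turn a strategy of nature that depends on the entire past into a random strategy that depends only on the current state and reveals information not much faster. The matching lower bound comes from a domain in which the agent can make a deterministic nature repeat its earlier decisions.

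Like Koenig and Simmons, we measure performance in action executions. Unlike min-max LRTA\*, our algorithm may deliberate for a long time between them. The results describe what can be achieved with local observations, and make no claim about running time.

## 2 Assumptions and Notation

Let $S$ be a finite set of $n$ states, $G$ a non-empty proper subset of goal states, and $A(s)$ the finite, non-empty set of actions of a non-goal state $s$. A **domain** assigns a non-empty outcome set $succ(s,a)\subseteq S$ to each action. It is **deterministic** if all of these sets are singletons. A **determinization** of a domain keeps one outcome of each action.

The agent knows $S$, $G$ and $A$, but not $succ$. It has **lookahead one**: in state $s$ it observes $s$ and the sets $succ(s,a)$ for all $a\in A(s)$. It then executes an action, and nature selects one of its outcomes. Nature's choice may depend on the domain and on the entire past. The agent has unlimited memory and computation.

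An **offer** at $s$ is a function $o:A(s)\to S$, that is, a choice of one outcome for every action.

**Definition 1** *A **hypothesis** θ assigns to every non-goal state $s$ a non-empty set $O_\theta(s)$ of offers. An offer at $s$ **refutes** θ if it is not in $O_\theta(s)$. A domain **fits** θ if $\prod_{a\in A(s)} succ(s,a)\subseteq O_\theta(s)$ for all non-goal states $s$. It fits a set of hypotheses if it fits one of them.*

Thus, a domain fits θ iff all of its determinizations do. The agent is given a finite, non-empty set Θ that the true domain fits. For example, a candidate domain becomes a hypothesis if we let $O_\theta(s)$ be the product of its outcome sets. The deterministic domains that fit this hypothesis are exactly the determinizations of the candidate.

**Definition 2** *Θ is **$C$-solvable** if some randomized algorithm with lookahead one reaches a goal after at most $C$ expected action executions, from every start state of every deterministic domain that fits Θ.*

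Note that $C\ge1$. Logarithms are binary unless written $\ln$, and all constants hidden by $O(\cdot)$ are absolute.

## 3 Deterministic Domains: Decoys

An algorithm that is fast in all determinizations of a domain can be slow in the domain itself. Suppose that nature sends the agent from a gate to one of $N$ rooms. Each room leads to a left and a right exit state. One side, the same in all rooms, leads to the goal, and the other one leads back to the gate. In a determinization, at most eight states are reachable from any state, so uninformed min-max LRTA\* needs $O(1)$ action executions. If nature picks a new room each time and ties are broken badly, it needs at least $N$. We therefore need a different algorithm.

We use the assumption about deterministic domains only through the following construction. A **decoy** $g$ assigns an offer $g(s)$ to every non-goal state. It is a deterministic domain, but it need not fit Θ. We can run any algorithm on it, letting the algorithm act arbitrarily once its observations contradict Θ.

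For a hypothesis θ, let $D(g,\theta)$ be the deterministic domain that uses $g(s)$ wherever $g(s)\in O_\theta(s)$, and a fixed element of $O_\theta(s)$ elsewhere. This domain fits θ. Moreover, with the same random bits, an algorithm behaves identically on $g$ and on $D(g,\theta)$ until $g$ shows it an offer that refutes θ. Hence a decoy that keeps an algorithm away from the goal while refuting few hypotheses proves that the algorithm is slow.

## 4 Non-Deterministic Domains: Min-Max Elimination

Let $H\subseteq\Theta$ be non-empty and let $s$ be a non-goal state. The **offer game** for $(s,H)$ with horizon τ starts in $s$ and has up to τ rounds. In each round, nature makes an arbitrary offer $o$ at the current state, and the agent picks an action $a$ and moves to $o(a)$. The agent receives payoff one if it reaches a goal. Otherwise its payoff is the fraction of $H$ that the τ offers refute.

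This is a finite game with perfect information, so both players have optimal deterministic strategies. We denote its value by $val_\tau(s,H)$. The **min-max elimination algorithm** (Figure 1) repeatedly plays the offer game that guarantees the largest payoff per round. It does not need to know $C$.

> Initially, $H=\Theta$. The algorithm stops as soon as it is in a goal state.
>
> 1. $s:=$ the current state.
> 2. Choose $\tau\ge1$ that maximizes $val_\tau(s,H)/\tau$, and an optimal strategy for this offer game.
> 3. Follow the strategy for τ action executions.
> 4. Delete from $H$ the hypotheses that the τ offers refute.
> 5. Go to 1.

*Figure 1: Min-max elimination*

Line 3 needs an explanation, since the real nature makes no offers. In the current state $s$, the strategy maps every offer to an action. Call an offer *possible* if it lies in $\prod_a succ(s,a)$. There is an action $a$ with the following property: for every $s'\in succ(s,a)$, some possible offer $o$ with $o(a)=s'$ is mapped to $a$. Otherwise, choose a violating outcome for every action. These outcomes form a possible offer, and the action to which it is mapped yields a contradiction.

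The agent executes such an action $a$, observes the outcome $s'$, and continues as if nature had made the corresponding offer.

## 5 Performance Analysis

We first bound the number of action executions of min-max elimination. We then show that no algorithm has a substantially better bound in terms of $C$ and $|\Theta|$.

### 5.1 Complexity: Upper Bounds

**Theorem 1** *Suppose that, for every non-goal state $s$ and every non-empty $H\subseteq\Theta$, some τ satisfies $val_\tau(s,H)\ge\tau/B$. Then min-max elimination reaches a goal after at most $B(1+\ln|\Theta|)$ action executions in every domain that fits Θ.*

**Proof:** Possible offers never refute a hypothesis that the domain fits, so $H$ stays non-empty. An iteration whose game has value ε executes at most $B\varepsilon$ actions. Unless it reaches a goal, it multiplies $|H|$ by at most $1-\varepsilon\le e^{-\varepsilon}$. The values of these unsuccessful iterations therefore sum to at most $\ln|\Theta|$, and the value of the final iteration is at most one. ■

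**Theorem 2** *If Θ is $C$-solvable, then min-max elimination reaches a goal after*

$$O\big(C^{3/2}\log^6(nC)\,(1+\log|\Theta|)\big)$$

*action executions, from every start state of every domain that fits Θ and for every strategy of nature.*

The proof takes the rest of this section. We fix a good strategy of nature in the offer game and convert it into a decoy. In each state, the decoy pretends that one particular history has occurred and makes the offer that belongs to it. Whenever the decoy switches to an unrelated history, it may refute new hypotheses. We use random bonuses on several time scales to make such switches rare.

**Parameters.** Set

$$t=\lceil 4C\rceil,\qquad m=\lceil\log_4 t\rceil,\qquad L=\lceil\kappa\log^2(nt)\rceil,\qquad \tau=16Lt.$$

Since $m=O(\log t)$, we can choose the absolute constant κ so large that

$$L\ge m\qquad\text{and}\qquad m\,\big(n\tau(t+1)\big)^m e^{-L}\le 1/4. \tag{1}$$

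Note that $t\ge4$, $t\le4^m<4t$, and $\sum_{i=1}^m4^i\le6t$.

Fix a non-goal state $s_0$ and a non-empty $H\subseteq\Theta$, and let μ be the uniform distribution on $H$. We show that

$$val_\tau(s_0,H)=\Omega\big(1/(L^2\sqrt t)\big). \tag{2}$$

Theorem 1 then applies with $B=O(L^3t^{3/2})$, which proves Theorem 2.

There is nothing to show if the value is one. Otherwise, take any $\varepsilon\in(0,1)$ that is at least the value, and fix a deterministic strategy of nature that holds the payoff to at most ε. It suffices to prove the lower bound (2) for ε.

**Histories.** A *history* $h$ is a sequence of $|h|\le\tau-1$ actions played from $s_0$ against this strategy. Let $s(h)$ be the state reached, which is not a goal. Let $o(h)$ be nature's next offer, and let $Z(h)\subseteq H$ be the set refuted by all offers up to and including $o(h)$. Then $\mu(Z(h))\le\varepsilon$. Define

$$w(h)=\lfloor t\,\mu(Z(h))/\varepsilon\rfloor\in\{0,\dots,t\},\qquad c(h)=|h|+w(h).$$

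We say that $h$ *extends* $u$ if $u$ is a prefix of $h$, possibly $h$ itself. In this case

$$0\le\mu\big(Z(h)\setminus Z(u)\big)\le\frac{\varepsilon}{t}\big(c(h)-c(u)\big), \tag{3}$$

because, for $h\ne u$, the term $|h|-|u|\ge1$ covers the rounding error.

The *type* of $h$ is the triple $(s(h),|h|,w(h))$. There are at most $n\tau(t+1)$ types. For every history $u$, fix a set $R(u)$ of extensions of $u$ that contains exactly one representative of each type occurring among the extensions of $u$. Necessarily $u\in R(u)$.

**Chains.** A *chain* is a sequence of histories $(u_m,\dots,u_1,u_0)$ with $u_i\in R(u_{i+1})$ for $0\le i\le m$, where $u_{m+1}$ is the empty history. The chain *ends* in the state $s(u_0)$. For $1\le i\le m$, its *anchor of level $i$* is the initial part $v_i=(u_m,\dots,u_i)$. There are at most $m(n\tau(t+1))^m$ anchors in total.

Give each anchor $v$ of level $i$ an independent random bonus $\xi_v$ with the Laplace density $e^{-|x|/4^i}/(2\cdot4^i)$. The *score* of a chain is

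$$\sum_{i=1}^m\big(c(u_i)+\xi_{v_i}\big)-(m+1)\,|u_0|.$$

If some chain ends in $s$, let $P(s)$ be the largest score of such a chain. Call a chain that attains it the *winner* at $s$, breaking ties by a fixed order of the chains. The decoy $g$ makes the offer $o(u_0)$ at $s$, where $u_0$ is the last history of the winner. It makes arbitrary offers at non-goal states without a winner.

Run the algorithm of Definition 2 on $g$ from $s_0$, and let $s_0,\dots,s_{t-1}$ be its first $t$ states. We cut the run short if it reaches a state without a winner. Let $\mathcal E$ be the event that $|\xi_v|\le4^iL$ for every level $i$ and every anchor $v$ of level $i$. By (1), $\Pr[\mathcal E]\ge3/4$.

**Lemma 1** *If $\mathcal E$ occurs, then the following holds.*

*(a) Every winner satisfies $c(u_0)-c(u_i)\le3L\,4^i$ for $1\le i\le m$.*

*(b) The run is not cut short. For $1\le j<t$, some chain ends in $s_j$, has the same anchors as the winner at $s_{j-1}$, and has score $P(s_{j-1})-(m+1)$.*

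*(c) The gains $\Delta_j=P(s_j)-P(s_{j-1})+m+1$, for $1\le j<t$, are non-negative and sum to at most τ.*

**Proof:** (a) Let $u'\in R(u_{i+1})$ have the type of $u_0$. Replacing each of $u_i,\dots,u_0$ by $u'$ gives a chain that ends in the same state. The terms $c(\cdot)$ in the score increase in total by at least $c(u_0)-c(u_i)$. The bonuses decrease in total by at most $2L\sum_{k=1}^i4^k\le3L\,4^i$, and the last term is unchanged. The claim follows because the score of a winner cannot be improved.

(b) Since $c(u_i)\le|u_0|+t$, every chain satisfies

$$\text{score}\le mt+6Lt-|u_0|. \tag{4}$$

The chain of empty histories shows that $P(s_0)\ge-6Lt$. Assume inductively that $s_{j-1}$ has a winner and that $P(s_{j-1})\ge-6Lt-(j-1)(m+1)$. By (4), this winner has

$$|u_0|\le(2m+1+12L)\,t\le\tau-2.$$

If the algorithm executes $a$, then $u_0a$ is therefore a history. It extends $u_1$ and satisfies $s(u_0a)=s_j$. Replace $u_0$ by the element of $R(u_1)$ that has the type of $u_0a$. This keeps all anchors and lowers the score by exactly $m+1$, which completes the induction.

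(c) Part (b) gives $\Delta_j\ge0$. The sum telescopes, and by (4) it is at most $(mt+6Lt)+6Lt+(m+1)t\le\tau$. ■

For $1\le i\le m$, let $F_i$ be the number of distinct anchors of level $i$ among the winners along the run. The next lemma is the source of the square root. Its proof has to allow for the fact that the algorithm learns about the bonuses as it moves.

**Lemma 2** $\mathbb E[F_i\mathbf 1_{\mathcal E}]=O(Lt/2^i)$ *for $1\le i\le m$.*

**Proof:** All anchors in this proof have level $i$. Put $\rho=4^i$ and $r=2^i$. Let $P_v(s)$ be the largest score of a chain that has anchor $v$ and ends in $s$, or $-\infty$ if there is none. Then $P_v(s)=b_v(s)+\xi_v$, where $b_v(s)$ depends only on bonuses of other levels.

Say that $v$ *enters* at step $j\ge1$ if it belongs to the winner at $s_j$ but to no earlier winner of the run. The entry is *narrow* if $P_v(s_j)\le P_{v'}(s_j)+r$ for some $v'\ne v$, and *wide* otherwise. $F_i$ is one more than the number of entries.

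*Wide entries.* Suppose that $\mathcal E$ occurs and that $v$ has a wide entry at step $j$. The chain of Lemma 1(b) has an anchor other than $v$, so $\Delta_j>r$. By Lemma 1(c), there are at most $\tau/r$ wide entries.

*Close anchors.* Call $v$ *close* at a state $s$ that has a winner if $P_v(s)\ge P(s)-\rho$. Let $q(s)$ be the number of close anchors. We claim that

$$\Pr[q(s)>k]\le(1-1/e)^k.$$

This is trivial unless more than $k$ of the values $P_v(s)$ are finite. In that case, condition on the bonuses of the other levels, on which $k$ anchors have the largest values, and on the values of all remaining anchors. Let $y$ be the largest remaining value. The top $k$ values are then independent, each conditioned on exceeding $y$. A Laplace variable with scale ρ satisfies $\Pr[\xi>x+\rho]\ge\Pr[\xi>x]/e$ for all $x$. Hence each of the top values exceeds $y+\rho$ with probability at least $1/e$. If one of them does, then $q(s)\le k$. This proves the claim, and a union bound over the states gives

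$$\mathbb E\big[\max_s q(s)\big]=O(\log n). \tag{5}$$

*Narrow entries.* We claim that, for every $v$ and $j$,

$$\Pr[v\text{ has a narrow entry at step }j]\le e^2\,\frac r\rho\,\Pr[s_j\text{ exists and }v\text{ is close at }s_j]. \tag{6}$$

Fix the random bits of the algorithm and all bonuses except $\xi_v$. Let $s'_0,s'_1,\dots$ be the run that results if all chains with anchor $v$ are deleted. It does not depend on $\xi_v$, and it agrees with the real run up to and including the first state whose winner has anchor $v$.

We may assume that some value of $\xi_v$ produces a narrow entry at step $j$. Then chains without anchor $v$ end in each of $s'_0,\dots,s'_j$, and we can define the thresholds

$$x_k=\max_{v'\ne v}P_{v'}(s'_k)-b_v(s'_k)\in(-\infty,\infty],\qquad 0\le k\le j.$$

A narrow entry at step $j$ requires $\xi_v\in[x_j,x_j+r]$ and $\xi_v\le x_k$ for all $k<j$. In particular, $x_j$ is finite and $x_j\le x_k$ for all $k<j$.

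Now suppose that $\xi_v\in[x_j-\rho,x_j)$ instead. Then $v$ belongs to none of the winners at $s'_0,\dots,s'_j$. Thus $s_j=s'_j$, and $v$ is close at this state. The two intervals have lengths $r$ and ρ, and the density of $\xi_v$ varies by a factor of at most $e^2$ on their union. This proves (6).

Summing (6) over $v$ and $j$ and using (5), the expected number of narrow entries is $O((r/\rho)\,t\log n)$. Altogether,

$$\mathbb E[F_i\mathbf 1_{\mathcal E}]\le1+\tau/2^i+O(t\log n/2^i)=O(Lt/2^i),$$

where we used $2^i\le2\sqrt t\le t$. ■

**Proof of Theorem 2:** Let $Z^*$ be the union of the sets $Z(u_0)$ over the winners along the run. It contains every hypothesis of $H$ that the offers of these winners refute.

We first show that $Z^*$ is large. Draw θ from μ, independently of everything else. If $\mathcal E$ occurs and $\theta\notin Z^*$, then the algorithm also visits the non-goal states $s_0,\dots,s_{t-1}$ in $D(g,\theta)$, and so it executes at least $t$ actions there. Since $D(g,\theta)$ fits Θ and is independent of the random bits of the algorithm,

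$$t/4\ge C\ge t\,\big(3/4-\mathbb E[\mu(Z^*)\mathbf 1_{\mathcal E}]\big).$$

Thus $\mathbb E[\mu(Z^*)\mathbf 1_{\mathcal E}]\ge1/2$.

We now bound $Z^*$ from above, assuming $\mathcal E$. Split the set $Z(u_0)$ of a winner into the piece $Z(u_m)$ of level $m$ and the pieces $Z(u_i)\setminus Z(u_{i+1})$ of levels $0\le i<m$. A piece of level $i$ has measure at most $12L\,4^i\varepsilon/t$. For $i<m$, this follows from (3), Lemma 1(a) and $c(u_i)\le c(u_0)$. For $i=m$, it follows from $\mu(Z(u_m))\le\varepsilon$ and $t\le4^m$.

A piece of level $i\ge1$ is determined by the anchor of level $i$, so at most $F_i$ distinct pieces of this level occur. At most $F_0:=t$ pieces of level zero occur. By Lemma 2,

$$\frac12\le\frac{12L\varepsilon}{t}\sum_{i=0}^m4^i\,\mathbb E[F_i\mathbf 1_{\mathcal E}]=O\Big(\varepsilon L^2\sum_{i=0}^m2^i\Big)=O\big(\varepsilon L^2\sqrt t\big).$$

This proves (2). ■

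### 5.2 Complexity: Lower Bounds

We now show by example that the factors $C^{3/2}$ and $\log|\Theta|$ are needed simultaneously.

**Theorem 3** *For all integers $K\ge2$ and $N\ge1$, there is an $O(K^2\log K)$-solvable set Θ with $NK\le n\le(NK)^{O(1)}$ and $\log|\Theta|=O(N\log(NK))$ that has the following property. Every randomized algorithm with lookahead one needs at least $NK^3/16$ expected action executions for some domain that fits Θ, some start state, and some strategy of nature.*

With $C=O(K^2\log K)$, this lower bound is $\Omega(C^{3/2}\log|\Theta|/\log^{5/2}n)$.

**Proof:** There are $N$ rooms, $K$ colors $0,\dots,K-1$, and $Q=2NK^3$ passwords. Each room has a secret color and a secret password. Θ contains one candidate domain for each of the $(KQ)^N$ choices of secrets. Besides one goal, the states are as follows.

- The *gate* has one action. Its outcomes are the entrances of all rooms.
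- For each password there is a *note*, whose only action leads to the gate.
- Each room has an *entrance*. From there, the agent can move to any door of the room, or to any position $(u,x)$ of the room with $x\ge K^2$.
- Each room has a *door* for each password. Its only action leads to the goal if this is the secret password of the room, and back to the entrance otherwise.
- Each room has a *position* $(u,x)$ for each color $u$ and each timer value $x\in\{0,\dots,3K^2\}$. Its actions are:
  - *wait*, which leads to $(u,x-1)$, or to the gate if $x=0$;
  - *test*, which leads to the note for the room's secret password if $u$ is the room's secret color, and leaves the state unchanged otherwise;
  - *challenge* $(v,y)$, for each position of the room with $v\ne u$, which leads to the duel $\{(u,x),(v,y)\}$.
- A *duel* is such an unordered pair of positions. It has one action with two outcomes: nature selects a winner among the two positions, and the agent moves to it with its timer lowered by one (but not below zero).

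The number of states is of order $NK^6+NQ$, so the bounds on $n$ and $|\Theta|$ hold.

*Non-deterministic case.* The agent starts at the gate and the secrets are uniformly random. In a duel, nature selects the position that the agent came from. At the gate, it selects the first room whose secret color the agent has not yet visited, if there is one.

Consider the run in a modified domain in which all doors lead back to their entrances. It agrees with the real run until the agent arrives at a correct door. Let $T'$ be the time at which the agent first visits the secret color of the last room, and let $t_0=N(K-1)K^2/2$.

The agent can change its color only via the gate, so every wrong color costs it at least $K^2$ actions. It learns whether a color is the secret one only by visiting it. Given the past, the rank of the secret color in the order in which the agent would try the colors of a new room is therefore uniform. Thus $T'/K^2$ stochastically dominates a sum of $N$ independent variables that are uniform on $\{0,\dots,K-1\}$. This sum is symmetric about its mean, and so $\Pr[T'\ge t_0]\ge1/2$.

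Before time $T'$, the agent is at the entrance of a room only if it has seen nothing that depends on the password of that room. Each door that it tries is thus correct with probability $1/Q$. The probability that it finds a correct door within $\min(T',t_0)$ actions is at most $t_0/Q\le1/4$. Hence the real run lasts at least $t_0$ actions with probability at least 1/4. Its expected length is at least $t_0/4\ge NK^3/16$, and this also holds for some fixed choice of secrets.

*Deterministic case.* From any state, the agent reaches the gate or the goal in $O(K^2)$ actions. The gate now always leads to the same room. Once a test in this room succeeds, the agent reads the password and reaches the goal in four more actions. It thus suffices to test all colors.

For this, the agent repeats the *sweep* of Figure 2, each time choosing the color $w$ uniformly among the untested colors. The sweep uses the timer values

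$$x(i,j)=3K^2-i(K+1)-j,\qquad y(i,j)=\lceil j\,x(i,K)/K\rceil.$$

All values of $x$ that it uses lie in $[K^2,3K^2]$. As $j$ runs from 0 to $K$, the value $y(i,j)$ increases from 0 to $x(i,K)$ in steps of at least one and at most $3K$.

```
go to (w, x(0,0)) via the gate; test
for i := 0 to K-1
  v := (i - w) mod K
  if v != w
    for j := 0 to K                  [the agent is at (w, x(i,j))]
      challenge (v, y(i,j)) and execute the duel
      if v wins
        test
        if j = 0
          go to (w, x(i+1,0)) via the gate
        else
          wait until at (v, y(i,j-1))
          challenge (w, x(i,j-1)) and execute the duel
        exit the j-loop
  wait until at (w, x(i+1,0))
```

*Figure 2: A sweep*

The duel in the else-branch is the same state as the duel of iteration $j-1$, which $w$ won. Since the domain is deterministic, $w$ wins it again. In the case $j=0$, the timer is zero and the detour via the gate takes three actions. Each value of $i$ therefore costs $O(K)$ actions, and a sweep costs $O(K^2)$.

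For two colors $w\ne v$, let $i=(w+v)\bmod K$ and consider the duel $\{(w,x(i,K)),(v,x(i,K))\}$. If $v$ wins it, then a sweep with color $w$ tests $v$, at the latest for $j=K$. Otherwise, a sweep with color $v$ tests $w$. Each sweep thus at least halves the number of untested colors in expectation. More than $k$ sweeps are needed with probability at most $K2^{-k}$, so the expected number of action executions is $O(K^2\log K)$. ■

The example mirrors Lemma 2. The agent strengthens each challenger in small steps, so that nature switches to it only by a narrow margin and can be made to switch back cheaply.

### 5.3 Decreasing the Complexity

The same algorithm has a better guarantee if the deterministic domains are much easier for off-line search than for real-time search. An *off-line planner* may expand the start state or any state that appeared in an earlier expansion. Expanding a state reveals its offer. The planner succeeds once a goal appears.

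**Theorem 4** *Suppose that a randomized off-line planner succeeds within $E$ expansions with probability at least 1/2, from every non-goal start state of every deterministic domain that fits Θ. Then min-max elimination reaches a goal after at most $2E^2(1+\ln|\Theta|)$ action executions in every domain that fits Θ.*

**Proof:** Fix $H$, and call an offer *light* if it refutes less than a $1/(2E)$ fraction of $H$. Let $Y_0=S\setminus G$. Let $Y_{j+1}$ consist of the states of $Y_j$ that have a light offer with all outcomes in $Y_j$. By induction, from a state outside $Y_j$ the agent can force a goal, or an offer that is not light, within $j$ rounds. If $Y_E$ is empty, then $val_E(s,H)\ge1/(2E)$ for all non-goal states $s$, as Theorem 1 requires.

Suppose that $s_0\in Y_E$. For each $s\in Y_1$, take the largest $j\le E$ with $s\in Y_j$, and let the decoy $g$ make a light offer at $s$ with all outcomes in $Y_{j-1}$. When the planner runs on $g$ from $s_0$, its $k$-th expanded state lies in $Y_{E-k+1}$. Within $E$ expansions, it therefore sees no goal, and the offers that it sees refute less than half of $H$. Hence it fails on $D(g,\theta)$ with probability greater than 1/2 for some $\theta\in H$, a contradiction. ■

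## 6 Example Domains

### 6.1 Search with Many Contingencies

Suppose that the domain is one of $2^b$ candidates, each of which is safely explorable (the agent could force a goal from every state). Suppose also that at most $M$ states are reachable from any state of any determinization. Breadth-first search then needs at most $M$ expansions, and Theorem 4 gives $2M^2(1+b\ln2)$ action executions. This bound depends on the size of one contingency and on the number of unknown bits. It does not depend on how many states all contingencies contain together, which is not true for min-max LRTA\* (Section 3).

### 6.2 Search with Candidate Heuristic Functions

Let $\mathcal F$ be a finite set of functions on $S$ that are zero at goals and positive elsewhere, for example the settings of a parameterized heuristic function. Suppose that the agent knows only that some $f\in\mathcal F$ is *descending*: every non-goal state has an action all of whose outcomes have a smaller value of $f$.

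Let the hypothesis for $f$ permit the offers $o$ at $s$ with $\min_a f(o(a))<f(s)$. A domain fits this hypothesis iff $f$ is descending in it. Thus, if this knowledge suffices to solve the deterministic domains with $C$ expected action executions, then Theorem 2 applies with $|\Theta|\le|\mathcal F|$. No further assumption about $\mathcal F$ or the number of actions is needed.

## 7 Extensions

**Lookahead zero.** Theorem 2 carries over to a finite family of candidate domains with a common action set $A$ in which the agent observes only the actual outcomes. Treat the pairs $(s,a)$ as states. For each $s'\in succ(s,a)$, permit at $(s,a)$ the offer $a'\mapsto(s',a')$, or the offer that always leads to a goal if $s'\in G$. Playing the offer game on these states is the same as searching without lookahead. The bound therefore holds with $n|A|$ in place of $n$ and $C+1$ in place of $C$.

**Lookahead two.** The exponent 3/2 does not survive if the agent also observes the outcome sets at all possible successors of its current state. Take $K$ color states, a duel state with outcomes $u$ and $v$ for each pair of colors $\{u,v\}$, and a path of $K$ states. From color $u$, the agent can enter any duel that contains $u$, the start of the path, or a door for $u$. The door leads to the goal if $u$ is the secret color, and back to $u$ otherwise. The last state of the path has actions to all colors and all duels.

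If nature always returns the agent to the color that it came from, then each new color costs a traversal of the path. The agent then needs $\Omega(K^2)$ expected actions. In a determinization, it sees the outcomes of all duels from the end of the path. They define a tournament on the colors. Every tournament has a directed Hamiltonian path, and following it takes $O(K)$ actions. Thus the gap can be quadratic with only $K$ hypotheses and $O(K^2)$ states.

## 8 Related Work

The model and the question come from [Koenig and Simmons, 1995]; see also [Koenig, 2001]. Their bounds concern min-max LRTA\* and are sums over states. They also suggest fixing nature's choices to obtain admissible heuristic functions. Planners such as those of [Yoon *et al.*, 2007] and [Muise *et al.*, 2012] use determinizations of a known model. In a known domain, nature loses nothing by fixing its choices, since it can always select an outcome with the largest minimax goal distance. The gap in Theorem 3 arises because nature also has a secret to keep.

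Theorem 1 is the usual halving argument [Littlestone, 1988]. Its combination with a fixed scheme of answers, which we use in Section 3 and Theorem 4, comes from query learning [Hegedüs, 1995; Balcázar *et al.*, 2002]. There, every query is available at all times, and fixed answers lose only a factor logarithmic in the number of hypotheses. In our setting, nature's answers also determine which questions the agent can ask next.

Random bonuses that stabilize a maximum appear in [Kalai and Vempala, 2005] and in the graph decompositions of [Miller *et al.*, 2013]. The argument for (5) follows [Miller *et al.*, 2015], and random decompositions on many scales go back to [Bartal, 1996]. To our knowledge, their use for removing the memory of an opponent, and the resulting exponent, are new.

In reinforcement learning, [Wen and Van Roy, 2017] bound the cost of exploration in deterministic systems in terms of a class of value functions, and [Foster *et al.*, 2021] study general classes of probabilistic models. For policy search in probabilistic domains, access to a simulator can save a superpolynomial number of samples [Jia *et al.*, 2023; Li *et al.*, 2026]. These results do not compare an adaptive nature with one that fixes its choices.

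## 9 Conclusion

We have compared real-time search in non-deterministic domains with real-time search in their determinizations, for lookahead one and every finite set Θ of state-by-state hypotheses. If $C$ expected action executions suffice from every start state in the deterministic case, then $C^{3/2}(1+\log|\Theta|)$ action executions suffice against every strategy of nature, and this many can be necessary, both up to factors polylogarithmic in $nC$. In this sense, an agent does not have to pay for every contingency.

We have not optimized the logarithmic factors. We also leave open for which sets of hypotheses the bound can be attained with little deliberation between action executions.

## References

[Balcázar *et al.*, 2002] J. L. Balcázar, J. Castro, and D. Guijarro. A new abstract combinatorial dimension for exact learning via queries. *Journal of Computer and System Sciences*, 64(1), 2002.

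[Bartal, 1996] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *Proceedings of FOCS*, 1996.

[Foster *et al.*, 2021] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[Hegedüs, 1995] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *Proceedings of COLT*, 1995.

[Jia *et al.*, 2023] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? In *Proceedings of NeurIPS*, 2023.

[Kalai and Vempala, 2005] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

[Koenig, 2001] S. Koenig. Minimax real-time heuristic search. *Artificial Intelligence*, 129(1–2), 2001.

[Koenig and Simmons, 1995] S. Koenig and R. G. Simmons. Real-time search in non-deterministic domains. In *Proceedings of IJCAI*, 1995.

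[Korf, 1990] R. E. Korf. Real-time heuristic search. *Artificial Intelligence*, 42(2–3), 1990.

[Li *et al.*, 2026] G. Li, Y. Liang, H. Shan, X. Wang, Z. Chen, and J. Xin. When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.

[Littlestone, 1988] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4), 1988.

[Miller *et al.*, 2013] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *Proceedings of SPAA*, 2013.

[Miller *et al.*, 2015] G. L. Miller, R. Peng, A. Vladu, and S. C. Xu. Improved parallel algorithms for spanners and hopsets. In *Proceedings of SPAA*, 2015.

[Muise *et al.*, 2012] C. Muise, S. A. McIlraith, and J. C. Beck. Improved non-deterministic planning by exploiting state relevance. In *Proceedings of ICAPS*, 2012.

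[Wen and Van Roy, 2017] Z. Wen and B. Van Roy. Efficient reinforcement learning in deterministic systems with value function generalization. *Mathematics of Operations Research*, 42(3), 2017.

[Yoon *et al.*, 2007] S. Yoon, A. Fern, and R. Givan. FF-Replan: A baseline for probabilistic planning. In *Proceedings of ICAPS*, 2007.
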